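# A Short Proof of Tightness of the Linear Rate Bounds for Douglas-Rachford Splitting and ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douglas-Rachford splitting and the alternating direction method of multipliers (ADMM) converge linearly when one term of the objective is smooth and strongly convex. Giselsson showed that a quadratic example attains the rate bound of Giselsson and Boyd in four regions of the algorithm parameters, which he analyzed separately. We prove this theorem without case distinctions. One formula gives the exact rate of the example for all parameters, and the four regions together form the equality case of the triangle inequality for two real numbers. The same formula gives the converse, the ADMM version, and a single problem that attains the bound for all parameters at once.

## I. Introduction

Douglas-Rachford splitting minimizes a sum of two convex functions by treating each through its own proximal operator. It began as a method for the heat equation [1], [12], and Lions and Mercier [10] extended it to monotone inclusions. ADMM [9], [4] is the same iteration run on the dual problem [3].

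Linear convergence under strong convexity and smoothness goes back to [10]. Ghadimi et al. [5] found optimal ADMM parameters for quadratic problems, and Giselsson and Boyd [8] gave an explicit rate bound for general problems in Hilbert space. Nishihara et al. [11] and França and Bento [2] obtained ADMM bounds from a semidefinite program and compared them with quadratic examples.

The theorem that concerns us is [6, Theorem 2], which says that a quadratic example attains the bound of [8] in four parameter regions. Its proof uses two lemmas on the function $(1-x)/(1+x)$. It then takes the regions in turn and subdivides two of them. The journal version of [8] extends tightness to all feasible parameters by adding a second example [8, Theorem 3]. There, both the example and the starting point that attain the bound depend on the region. Tight rates for monotone inclusions are given in [7] and [14]. In [13], the tight contraction factor of the reflected proximal operator is derived from a calculus of scaled relative graphs.

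Our contribution is a proof of [6, Theorem 2] that uses no regions and no auxiliary inequalities. Write the two eigenvalues of the reflected proximal operator as $m\pm r$ with $r\ge 0$, and let $\alpha$ be the relaxation parameter. The exact rate of the example and the bound are then
$$
|1-\alpha+\alpha m|+\alpha r
\qquad\text{and}\qquad
|1-\alpha|+|\alpha m|+\alpha r ,
$$
so the theorem is the equality case of $|u+v|\le|u|+|v|$. We know of no earlier proof that avoids the division into regions.

The ingredients have precedents. The examples are those of [6] and [8]. Describing a spectrum by its midpoint and half-width is classical for linear iterations. For the reflected proximal operator, this description is implicit in [8, Proposition 2], and it corresponds to a disc in [13]. An upper bound of the same shape as our exact rate appears in [7, Proposition 3.9]. The remark after Theorem 2 in [6] already attributes the loss of tightness outside the four regions to a triangle inequality. Here that observation becomes the proof.

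## II. Notation

The spaces $\mathcal H$ and $\mathcal K$ are real Hilbert spaces, not necessarily separable, and $\mathrm{Id}$ is the identity. We write $\Gamma_0(\mathcal H)$ for the proper closed convex functions on $\mathcal H$, and $f^*(y)=\sup_x\{\langle y,x\rangle-f(x)\}$ for the conjugate of $f$. The function $\iota_0$ is zero at the origin and $+\infty$ elsewhere. Throughout, $0<\sigma\le\beta$.

## III. Preliminaries

**Definition 1 (Strong convexity and smoothness).** A differentiable function $f$ is *$\sigma$-strongly convex and $\beta$-smooth* if, for all $x$ and $y$,
$$
\tfrac{\sigma}{2}\|x-y\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\tfrac{\beta}{2}\|x-y\|^2 .
$$

**Definition 2 (Proximal and reflected proximal operators).** For $f\in\Gamma_0(\mathcal H)$ and $\gamma>0$,
$$
\operatorname{prox}_{\gamma f}(z)=\operatorname*{argmin}_x\big\{\gamma f(x)+\tfrac12\|x-z\|^2\big\},
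\qquad
R_{\gamma f}=2\operatorname{prox}_{\gamma f}-\mathrm{Id}.
$$

**Algorithm 1 (Generalized Douglas-Rachford splitting).** Given $\alpha,\gamma>0$ and $z^0$, iterate
$$
z^{k+1}=(1-\alpha)z^k+\alpha R_{\gamma g}R_{\gamma f}z^k .
$$

The origin is a fixed point in every example below.

**Definition 3 (Exact rate).** The iteration has *exact rate* $q$ if $\|z^k\|\le q^k\|z^0\|$ for all $z^0$ and all $k\ge1$, and some $z^0\ne0$ gives equality for all $k\ge 1$.

If $q<1$, the iterates converge linearly to the origin, which is then the only fixed point.

We use two facts about real numbers $u$ and $v$:
$$
\max\big(|u+v|,|u-v|\big)=|u|+|v|, \tag{1}
$$
$$
|u+v|\le|u|+|v|,\quad\text{with equality if and only if } uv\ge0. \tag{2}
$$

## IV. Linear convergence rates

This section records the bounds whose tightness is at issue. None of our proofs depends on them. The problem is
$$
\text{minimize}\quad f(x)+g(\mathcal Ax). \tag{3}
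$$

**Assumption 1.** The function $f\in\Gamma_0(\mathcal H)$ is $\sigma$-strongly convex and $\beta$-smooth, $g\in\Gamma_0(\mathcal K)$, and $\mathcal A:\mathcal H\to\mathcal K$ is linear, bounded and surjective.

Set
$$
\delta=\max\Big(\frac{1-\gamma\sigma}{1+\gamma\sigma},\ \frac{\gamma\beta-1}{1+\gamma\beta}\Big),
\qquad
\rho=|1-\alpha|+\alpha\delta. \tag{4}
$$
Then $0\le\delta<1$, and $\rho<1$ exactly when $\alpha<2/(1+\delta)$.

**Theorem 1 ([8, Theorem 2]).** *Let Assumption 1 hold with $\mathcal A=\mathrm{Id}$, and let $\gamma>0$ and $0<\alpha<2/(1+\delta)$. Then Algorithm 1 has a fixed point $\bar z$, and $\|z^{k+1}-\bar z\|\le\rho\|z^k-\bar z\|$ for all $k$.*

For general $\mathcal A$, ADMM corresponds to Algorithm 1 with $(d,g^*)$ in place of $(f,g)$, where $d(\mu)=f^*(-\mathcal A^*\mu)$. We call this the *dual iteration*. As in [6], ADMM rates refer to its variable $z^k$. Let $\theta>0$ satisfy $\|\mathcal A^*\mu\|\ge\theta\|\mu\|$ for all $\mu$. By [8, Proposition 4], $d$ is $\hat\sigma$-strongly convex and $\hat\beta$-smooth, where
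$$
\hat\sigma=\theta^2/\beta,\qquad \hat\beta=\|\mathcal A\|^2/\sigma. \tag{5}
$$
Theorem 1 therefore bounds the rate of the dual iteration by $\hat\rho$, the value of $\rho$ at $(\hat\sigma,\hat\beta)$.

## V. Tightness of rate bounds

### A. Primal Douglas-Rachford splitting

Let $\mathcal H=\mathcal H_+\oplus\mathcal H_-$ be an orthogonal sum of two nonzero closed subspaces, and write $x=x_++x_-$ accordingly. Consider (3) with
$$
f(x)=\tfrac{\sigma}{2}\|x_+\|^2+\tfrac{\beta}{2}\|x_-\|^2,\qquad g=0,\qquad \mathcal A=\mathrm{Id}. \tag{6}
$$
The example of [6] is $f(x)=\sum_i\frac{\lambda_i}{2}\langle x,\phi_i\rangle^2$, where $\{\phi_i\}$ is an orthonormal basis split into two nonempty groups, with $\lambda_i=\sigma$ on one and $\lambda_i=\beta$ on the other. By Parseval's identity, this is (6) with $\mathcal H_+$ and $\mathcal H_-$ the closed spans of the two groups.

Define
$$
m=\frac{1-\gamma^2\sigma\beta}{(1+\gamma\sigma)(1+\gamma\beta)},
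\qquad
r=\frac{\gamma(\beta-\sigma)}{(1+\gamma\sigma)(1+\gamma\beta)}\ge0 .
$$
Adding and subtracting gives
$$
m+r=\frac{1-\gamma\sigma}{1+\gamma\sigma},\qquad m-r=\frac{1-\gamma\beta}{1+\gamma\beta}. \tag{7}
$$

**Proposition 1.** *The function $f$ in (6) is $\sigma$-strongly convex and $\beta$-smooth, and*
$$
R_{\gamma f}z=(m+r)z_++(m-r)z_- .
$$

*Proof.* Expanding the squares gives
$$
f(y+h)=f(y)+\langle\sigma y_++\beta y_-,h\rangle+f(h),
$$
and $\frac\sigma2\|h\|^2\le f(h)\le\frac\beta2\|h\|^2$. Hence $\nabla f(y)=\sigma y_++\beta y_-$, and Definition 1 is satisfied. The point $p=\operatorname{prox}_{\gamma f}(z)$ solves $p+\gamma\nabla f(p)=z$, so $p_+=z_+/(1+\gamma\sigma)$ and $p_-=z_-/(1+\gamma\beta)$. Now form $2p-z$ and use (7). $\square$

The last assertion of the next theorem is [6, Theorem 2].

**Theorem 2.** *For all $\alpha,\gamma>0$, Algorithm 1 applied to (6) has exact rate*
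$$
q=|1-\alpha+\alpha m|+\alpha r. \tag{8}
$$
*We have $q\le\rho$, with equality if and only if*
$$
(1-\alpha)(1-\gamma^2\sigma\beta)\ge0. \tag{9}
$$
*In particular, the algorithm converges with exact rate $\rho$ in each of these cases:*

- *(i) $\alpha=1$ and $\gamma>0$;*
- *(ii) $0<\alpha\le1$ and $0<\gamma\le1/\sqrt{\sigma\beta}$;*
- *(iii) $1\le\alpha<2/(1+\delta)$ and $\gamma\ge1/\sqrt{\sigma\beta}$;*
- *(iv) $0<\alpha<2/(1+\delta)$ and $\gamma=1/\sqrt{\sigma\beta}$.*

*Proof.* Since $R_{\gamma g}=\mathrm{Id}$, Proposition 1 shows that each step multiplies the two orthogonal components of $z^k$ by $t_\pm=1-\alpha+\alpha m\pm\alpha r$. Thus
$$
\|z^k\|^2=t_+^{2k}\|z^0_+\|^2+t_-^{2k}\|z^0_-\|^2 .
$$
The exact rate is therefore $\max(|t_+|,|t_-|)$, attained by starting in the corresponding subspace. By (1), this is (8).

By (7), $\delta=\max(r+m,r-m)=|m|+r$, so
$$
\rho=|1-\alpha|+|\alpha m|+\alpha r. \tag{10}
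$$
Comparing (8) and (10) by means of (2) gives $q\le\rho$, with equality if and only if $(1-\alpha)m\ge0$. This is (9), because $m$ has the sign of $1-\gamma^2\sigma\beta$. All of (i)–(iv) satisfy (9) and $\alpha<2/(1+\delta)$, so there $q=\rho<1$. $\square$

**Remark 1.** The proof never has to decide which of $|t_+|$ and $|t_-|$ is larger, or which term in (4) is the maximum. Those decisions account for the two lemmas and the cases in [6]. The argument also measures the gap: when (9) fails, (8) and (10) give $\rho-q=2\min(|1-\alpha|,\alpha|m|)$.

**Remark 2.** In [6], the upper limit on $\alpha$ in (iii) and (iv) is misprinted with $1-\gamma\beta$ for $1+\gamma\beta$. Condition (9) places no upper limit on $\alpha$, so $q=\rho$ holds under either reading.

The tightness statement of [8, Theorem 3] also follows without cases. We take the direct sum of the two examples used there, which gives one problem that does not depend on the parameters.

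**Corollary 1.** *On $\mathcal H\times\mathcal H$, let $F(x,y)=f(x)+f(y)$ and $G(x,y)=\iota_0(y)$, with $f$ as in (6). Then $F$ is $\sigma$-strongly convex and $\beta$-smooth, and Algorithm 1 applied to $(F,G)$ has exact rate $\rho$ for all $\alpha,\gamma>0$.*

*Proof.* The function $F$ is again of the form (6), and $R_{\gamma G}(x,y)=(x,-y)$. Each step therefore multiplies four orthogonal components by the four numbers $1-\alpha\pm\alpha m\pm\alpha r$. By (1), applied twice, the largest modulus among them is (10). $\square$

With $\mathcal H=\mathbf R^2$, this is a fixed problem in four variables on which no choice of $\alpha$ and $\gamma$ does better than the bound.

### B. Dual Douglas-Rachford splitting (ADMM)

Keep $f$ from (6), fix $0<\theta\le\zeta$, and take
$$
g=\iota_0,\qquad \mathcal Ax=\zeta x_++\theta x_- . \tag{11}
$$
The operator $\mathcal A$ is self-adjoint and invertible, with $\|\mathcal A\|=\zeta$ and $\|\mathcal A^*\mu\|\ge\theta\|\mu\|$. Hence Assumption 1 holds, and (5) reads $\hat\sigma=\theta^2/\beta$ and $\hat\beta=\zeta^2/\sigma$.

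**Corollary 2.** *Theorem 2 holds for the dual iteration on (11), with $(\sigma,\beta)$ replaced by $(\hat\sigma,\hat\beta)$. In particular, the exact rate equals $\hat\rho$ if and only if $(1-\alpha)(1-\gamma^2\hat\sigma\hat\beta)\ge0$.*

*Proof.* We have $g^*=0$. Completing the square in each component gives $f^*(y)=\frac1{2\sigma}\|y_+\|^2+\frac1{2\beta}\|y_-\|^2$, so
$$
d(\mu)=\tfrac{\hat\beta}{2}\|\mu_+\|^2+\tfrac{\hat\sigma}{2}\|\mu_-\|^2 .
$$
Since $\hat\sigma\le\hat\beta$, the pair $(d,g^*)$ has the form (6) with the two subspaces interchanged. $\square$

Corollary 1 carries over in the same way. Take $F$, the operator $(x,y)\mapsto(\mathcal Ax,\mathcal Ay)$, and the function $(x,y)\mapsto\iota_0(x)$, whose conjugate is $G$. The dual iteration then has exact rate $\hat\rho$ for all $\alpha,\gamma>0$.

**Remark 3.** In (11), the larger gain $\zeta$ acts where $f$ has the smaller curvature $\sigma$, as in [8, Section 4.2]. The example printed in [6] uses the opposite pairing, and with that pairing [6, Corollary 1] fails. For instance, $\sigma=\theta=1$, $\beta=4$ and $\zeta=2$ then give $d=\frac12\|\cdot\|^2$. With $\alpha=\gamma=1$, the dual iteration reaches the origin in one step, although $\hat\rho=3/5$. Corollary 2 is the corrected statement.

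## VI. Conclusion

Once the eigenvalues of the reflected proximal operator are written as $m\pm r$, the exact rate of the quadratic example and the bound of [8] differ by one scalar triangle inequality. Its equality case proves the tightness theorem of [6] and shows that the four regions listed there contain all feasible parameters at which that example attains the bound.
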